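# UNBOUNDED LOGSPLINE FITS TO BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Least squares approximation by splines is bounded in the $L_\infty$ norm, whatever the knots. We show that maximum likelihood approximation by logsplines is not. For every order $q\ge3$ and every geometric mesh, we construct a density, bounded away from zero and infinity, whose logspline fits grow exponentially with the number of knots. An upper bound shows that the logarithms of these fits grow at essentially the largest rate that the global mesh ratio allows. We also give an example for logspline response models.

Let $\mathcal S$ be a space of splines of order $q\ge1$ on $\mathcal I=[0,1]$, with knots of multiplicity at most $q$ and B-spline basis $B_1,\dots,B_K$. Integrals are over $\mathcal I$ unless otherwise indicated. Set $b_k=\int B_k$, and let
$$\Delta=\max_k b_k\big/\min_k b_k$$
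be the global mesh ratio. For $\kappa>1$, let $\mathcal D_\kappa$ consist of the densities $f$ on $\mathcal I$ with $\kappa^{-1}\le f\le\kappa$. For such an $f$, the expected log-likelihood of the logspline model is maximized by $Q_{\mathcal S}f=e^s$, where $s$ is the unique member of $\mathcal S$ with
$$\int\tau\,(e^s-f)=0,\qquad \tau\in\mathcal S.\tag{1}$$
This density is the large-sample limit of the logspline density estimate. Set $\delta_{\mathcal S}(f)=\inf_{t\in\mathcal S}\|\log f-t\|_\infty$, and note that $\delta_{\mathcal S}(f)\le\log\kappa$.

Stone (1988) proved that
$$\|\log f-\log Q_{\mathcal S}f\|_\infty\le M\delta_{\mathcal S}(f),\qquad f\in\mathcal F,\tag{2}$$
when the logarithms of the densities in $\mathcal F$ are equicontinuous. Here $M$ depends on $\mathcal F$, on $q$ and on a bound for $\Delta$. Stone (1990) developed the associated large-sample inference.

The linear model for (2) is the bound of de Boor (1976a), of order $\Delta^{1/2}$, on the $L_\infty$ norm of the least squares projection. Höllig (1981) obtained a bound free of $\Delta$ for geometric meshes, and Shadrin (2001) did so for all meshes. Keryan and Passenbrunner (2020) extended Shadrin's theorem to continuous positive weights. The uniform results of Huang (2003) for spline regression, and of Cattaneo, Feng and Shigida (2024) for nonlinear M-estimators, are set on quasi-uniform partitions.

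Shadrin's theorem needs no continuity of the function being approximated. One might therefore expect (2) to hold on $\mathcal D_\kappa$ with $M$ free of $\Delta$, or at least with de Boor's factor $\Delta^{1/2}$. Both expectations are false.

Given $r>1$, let $\mathcal S_N$ be the space of order $q$ with simple interior knots $r^{-N},\dots,r^{-1}$. Its dimension is $N+q$, and its mesh ratio $\Delta_N$ is of exact order $r^N$. Write $Q_N$ for $Q_{\mathcal S_N}$.

**THEOREM 1.** *Let $q\ge3$, $r>1$ and $0<\gamma<1$. There is a density $f$, bounded away from zero and infinity and continuous on $(0,1]$, such that, for all sufficiently large $N$,*
$$\|\log Q_Nf\|_\infty\ge\Delta_N^{\gamma}\qquad\text{and}\qquad\|Q_Nf\|_\infty\ge\Delta_N^{\gamma/(q-1)}.$$

**THEOREM 2.** *For every $q\ge1$ and $\kappa>1$ there is a constant $C$ such that, for arbitrary knots and $f\in\mathcal D_\kappa$,*
$$\|\log f-\log Q_{\mathcal S}f\|_\infty\le C\left[\Delta^{1/2}\delta_{\mathcal S}(f)+\Delta\,\delta_{\mathcal S}(f)^2\right].\tag{3}$$
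*If $q\le2$, then also $\|\log Q_{\mathcal S}f\|_\infty\le\kappa^2+1$.*

Thus (2) holds on $\mathcal D_\kappa$ with $M$ proportional to $\Delta$. For $q\ge3$, no smaller power of $\Delta$ works for all $\kappa$. Moreover, three is the first order at which the fit to a density in $\mathcal D_\kappa$ can be arbitrarily large. The failure is not confined to the supremum norm.

**COROLLARY.** *Consider sequences of spline spaces of order $q$ whose largest knot spacing tends to zero.*

*(i) For every such sequence and every $f\in\mathcal D_\kappa$, $\|\log f-\log Q_{\mathcal S}f\|_1\to0$.*

*(ii) If $q\ge3$ and $p>1$, there are $\kappa$, $f\in\mathcal D_\kappa$ and a nested such sequence (with some multiple knots) for which $\|\log f-\log Q_{\mathcal S}f\|_p\to\infty$.*

Consider next the logspline response model. Here $f(y\mid x)$ is fitted by $\exp(t(x,y)-c(x))$, where $t$ lies in the tensor product $\mathcal T$ of a spline space $\mathcal H$ in $x$ and a spline space $\mathcal S$ in $y$, and $c(x)$ is the normalizing constant. The fit $Q_{\mathcal T}f$ maximizes the expected log-likelihood for a design $x_1,\dots,x_n$. Stone (1988) obtained the analog of (2) under equicontinuity, bounds on both mesh ratios, and the design condition
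$$M_3^{-1}n\int h^2\le\sum_ih^2(x_i)\le M_3\,n\int h^2,\qquad h\in\mathcal H.\tag{4}$$
In this model, growth occurs already for linear splines in $x$ and the simplest $\mathcal S$.

**THEOREM 3.** *Let $q\ge2$, $r>1$ and $0<\gamma<1$. Let $\mathcal H=\mathcal S_N$, and let $\mathcal S$ consist of the step functions with one knot, at $1/2$. There is a conditional density $f(y\mid x)$, bounded away from zero and infinity and continuous for $x>0$, with the following property. For all sufficiently large $N$ and all $n\ge n_0(N)$, the design $x_i=i/n$ satisfies (4) with $M_3=2$, and $\|\log Q_{\mathcal T}f\|_\infty\ge\Delta_N^\gamma$.*

The examples oscillate near the origin, so they say nothing against (2) for equicontinuous families. The bounds on $f$ in Theorem 1 depend on $r$ and $\gamma$, as they must (see Section 2). We do not determine the best power of $\Delta$ in (2) for $q=2$, and for response models we prove only the lower bound.

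The idea behind Theorem 1 is as follows. There is a nonnegative spline $\sigma$, growing almost like $1/y$ as $y\to0$, with one double zero in every two knot intervals. Suitably rescaled, $e^{-\sigma}$ is a train of increasingly narrow peaks. This train has the same B-spline moments as a density bounded away from zero and infinity. The fits to that density are then forced to reproduce the growth of $\sigma$.

Several of the tools are classical. Our self-similar splines are built from the geometric-mesh versions of the exponential splines of Schoenberg (1973). The connection between double zeros and extremal moment sequences comes from the theory of spline quadrature (Micchelli and Pinkus, 1977). The weighted test function in Section 2 is a nonlinear form of a standard device for proving the stability of projections (see Crouzeix and Thomée, 1987).

## 2. PRELIMINARY INEQUALITIES

In this section we prove Theorem 2. The letters $C$ and $c$ denote positive constants that may change from line to line. In the proof they depend only on $q$ and $\kappa$.

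Let $I_k$ be the support of $B_k$, so that $|I_k|=qb_k$. For arbitrary knots, the coefficients of $u=\sum_k\theta_kB_k$ satisfy $|\theta_k|\le C|I_k|^{-1}\int_{I_k}|u|$ (de Boor, 1976b). Set $\Psi(v)=v^2/2$ for $|v|\le1$ and $\Psi(v)=|v|-1/2$ otherwise. This function is convex, and $\Psi(av)\le a^2\Psi(v)$ for $a\ge1$. By Jensen's inequality,
$$b_k\Psi(\theta_k)\le C\int_{I_k}\Psi(u).\tag{5}$$

Set $G(v)=v(e^v-1)$. Then $G\ge\Psi/2$, and
$$a|e^v-1|\le\tfrac14G(v)+4e^{4a}a^2,\qquad a\ge0.\tag{6}$$
Indeed, the first term on the right suffices when $|v|\ge4a$, and the second suffices otherwise.

Write $Q_{\mathcal S}f=e^s$ and $\delta=\delta_{\mathcal S}(f)$. Choose $\bar s\in\mathcal S$ with $\|\bar s-\log f\|_\infty=\delta$, and set
$$v=s-\log f,\qquad u=s-\bar s=\sum_k\theta_kB_k .$$
Fix an index $m$ and a number $0<\eta\le1$. Set $\omega_k=e^{-\eta|k-m|}$ and $\Omega=\sum_k\omega_kB_k$. In the interior of $I_k$, only the $B_l$ with $|l-k|<q$ are nonzero. Hence $c\omega_k\le\Omega\le C\omega_k$ and $|\Omega-\omega_k|\le C\eta\omega_k$ there.

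Set $W=\int\Omega\,G(v)f=\int\Omega\,v\,(e^s-f)$. Since $|v-u|\le\delta$, it follows from (1) that
$$W\le\sum_k\theta_k\int(\Omega-\omega_k)B_k(e^s-f)+\delta\int\Omega\,|e^v-1|f .$$
By (6), the last term is at most $W/4+C\delta^2\int\Omega$. Also,
$$|\theta_k|\int B_k|e^s-f|\le Cb_k\Psi(\theta_k)+\int B_kG(v)f.$$
For $|\theta_k|\le1$ this follows from (6). For $|\theta_k|>1$ it follows from (1), which gives $\int B_k|e^s-f|\le2\kappa b_k$. Finally, $\Psi(u)\le C(G(v)f+\delta^2)$, so (5) yields
$$\sum_k\omega_kb_k\Psi(\theta_k)\le C\Big(W+\delta^2\int\Omega\Big).\tag{7}$$

Combining these bounds, we get $W\le(1/4+C\eta)W+C\delta^2\int\Omega$. Choose $\eta=\eta(q,\kappa)$ so that $C\eta\le1/4$. Then $W\le C\delta^2\sum_k\omega_kb_k$. By (7), $\Psi(\theta_m)\le C\Gamma\delta^2$, where
$$\Gamma=\max_m\sum_ke^{-\eta|k-m|}\,b_k/b_m\le C\Delta .$$
Now $|\theta|\le(2\Psi(\theta))^{1/2}+2\Psi(\theta)$ and $\|v\|_\infty\le\delta+\max_m|\theta_m|$. This proves (3), even with $\Gamma$ in place of $\Delta$.

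If $q=1$, then $Q_{\mathcal S}f$ consists of averages of $f$, so $\|s\|_\infty\le\log\kappa$. Suppose that $q=2$. Let $b$ and $b-D$ be the largest and smallest B-spline coefficients of $s$, with indices $l$ and $k$ respectively. We may assume that $D>0$. Then
$$b-D(1-B_l)\le s\le b-DB_k.$$
Each B-spline runs linearly between 0 and 1 on every knot interval in its support. Thus (1) gives
$$\kappa^{-1}\le2e^b\int_0^1xe^{-Dx}dx\le\frac{2e^b}{D^2},\qquad
\kappa\ge2e^b\int_0^1xe^{-D(1-x)}dx\ge\frac{2e^b(D-1)}{D^2}.$$
Hence $D\le\kappa^2+1$. Since $e^s$ is a density, $b-D\le0\le b$, and so $\|s\|_\infty\le D$. This completes the proof of Theorem 2.

For $\mathcal S_N$, the quantity $\Gamma$ is at most $\sum_{j=0}^{N+q}(re^{-\eta})^j$ times a constant that does not depend on $N$. So, for fixed $\kappa$, the constant in (2) stays bounded if $r<e^\eta$, and for any $r$ it grows at most like a power of $\Delta_N$ less than one. The bounds on $f$ in Theorem 1 must therefore deteriorate as $r\downarrow1$ or $\gamma\uparrow1$.

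We will also need Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1). If $p$ is a polynomial of degree less than $q$, and $E$ is a subset of an interval $I$ with $|E|>0$, then
$$\sup_I|p|\le(4|I|/|E|)^{q-1}\sup_E|p|.\tag{8}$$

## 3. SPLINES ON A GEOMETRIC MESH

Fix $q\ge2$ and $r>1$. From now on, constants may depend on all the fixed objects of a construction, but not on $N$ or on the indices $i$ and $j$.

Set $t_j=r^{-j}$ for $j\in\mathbb Z$. We now let $B_j$ denote the B-spline on $(0,\infty)$ with knots $t_j<t_{j-1}<\dots<t_{j-q}$, so that $B_j(y)=B_0(r^jy)$. A *spline* is a locally finite sum $\sum_j\theta_jB_j$. Only the terms with $j\ge1$ contribute on $(0,1]$. The restrictions of $B_1,\dots,B_N$ to $\mathcal I$ belong to $\mathcal S_N$.

The B-splines that do not vanish on a knot interval are linearly independent there. Hence there are continuous functions $\psi_j(y)=r^j\psi_0(r^jy)$, vanishing outside $(t_j,t_{j-1})$, such that $\int_0^\infty\psi_jB_k$ is one for $k=j$ and zero otherwise. In particular, the coefficients of $\tau\in\mathcal S_N$ in the expansion $\tau=\sum_{j\ge1}\theta_jB_j$ are bounded by $C\|\tau\|_\infty$.

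For integrable functions on $(0,1]$, write $h_1\sim h_2$ if $\int B_jh_1=\int B_jh_2$ for all $j\ge1$. By dominated convergence, this implies that $\int\tau h_1=\int\tau h_2$ for every $\tau\in\mathcal S_N$. Set
$$Rh=\sum_{j\ge1}\psi_j\int B_jh .$$
Then $Rh$ is continuous on $(0,1]$, $Rh\sim h$, and
$$|Rh|\le Cr^j\Big|\int B_jh\Big|\quad\text{on }[t_j,t_{j-1}].\tag{9}$$

For $z>0$, let $\mathcal E_z$ be the space of splines $\varphi$ with $\varphi(r^{-2}y)=z\varphi(y)$. It has the basis
$$U_z=\sum_iz^iB_{2i},\qquad V_z=\sum_iz^iB_{2i+1}.$$
Write $U_*$ and $V_*$ for these functions when $z=r^2$. Call a function *periodic* if it is unchanged by $y\mapsto r^2y$, and call an interval $P=[a,r^2a]$ a *period*.

For large $i$, a change of variables gives
$$r^{2i}\int B_{2i}h=\sum_kr^{-2k}\int_PB_{-2k}(y)\,h(r^{-2(i+k)}y)\,dy,$$
with finitely many nonzero terms. There is a similar formula for $B_{2i+1}$. Hence, if the measures $h(r^{-2i}y)\,dy$ converge weakly on $P$ to a measure $\mu$, then
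$$r^{2i}\int B_{2i}h\to\int_PU_*\,d\mu,\qquad r^{2i}\int B_{2i+1}h\to\int_PV_*\,d\mu.\tag{10}$$

**LEMMA 1.** *(i) Let $q\ge3$. Let $\sigma\in\mathcal E_z$ be nonnegative and not identically zero, and let $\sigma(\xi)=0$. Then the zeros of $\sigma$ are exactly the points $r^{2i}\xi$, and both one-sided second derivatives of $\sigma$ at $\xi$ are positive.*

*(ii) For $\lambda>0$, the zeros of $\Phi_\lambda=\sum_j(-\lambda)^jB_j$ are the points $r^i\zeta$, for some $\zeta$, and $\Phi_\lambda$ changes sign at each of them.*

**PROOF.** Suppose that $\varphi\in\mathcal E_z$ has a zero but is not identically zero. For $k\le q-2$, let $Z_k$ be the number of zeros of $\varphi^{(k)}$ in $[1,r^2)$. The zero sets are periodic, so Rolle's theorem gives $Z_0\le\dots\le Z_{q-2}$.

If $Z_{q-2}\ge3$, the piecewise linear function $\varphi^{(q-2)}$ has two zeros in one knot interval. It then vanishes at two adjacent knots, hence at all knots. This makes $\varphi$ a polynomial with infinitely many zeros, which is impossible. Thus $Z_k\le2$ for every $k$.

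The zeros supplied by Rolle's theorem lie strictly between consecutive zeros. So $Z_{k+1}-Z_k$ is at least the number of common zeros of $\varphi^{(k)}$ and $\varphi^{(k+1)}$ in $[1,r^2)$. In (i) it follows that $Z_1\ge2Z_0$, so $Z_0=1$ and $Z_1=2$. If $q\ge4$, then $\sigma''(\xi)=0$ would give $Z_2\ge3$. If $q=3$, a vanishing one-sided second derivative would make $\sigma$ vanish on an interval. This proves (i).

Part (ii) follows from $Z_0\le2$ and the identity $\Phi_\lambda(y/r)=-\lambda\Phi_\lambda(y)$. ∎

**LEMMA 2.** *Let $q\ge3$. For each $y>0$, the Laurent polynomial in $z$ given by $w(y,z)=U_z(y)V_z'(y)-U_z'(y)V_z(y)$ is not identically zero.*

**PROOF.** Let $t_a<y\le t_{a-1}$. For $j<a$, both $B_j$ and $B_j'$ vanish at $y$. So the coefficient of the lowest possible power of $z$ is, up to sign, the Wronskian of $B_a$ and $B_{a+1}$ at $y$. On this knot interval,
$$B_a=c_1(y-t_a)^{q-1},\qquad B_{a+1}=c_2(y-t_{a+1})^{q-1}+c_3(y-t_a)^{q-1},$$
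with $c_1,c_2>0$. Their Wronskian is
$$c_1c_2(q-1)(y-t_a)^{q-2}(y-t_{a+1})^{q-2}(t_{a+1}-t_a)\ne0.\qquad∎$$

The next lemma transfers growth from a spline with infinitely many knots to its fits in $\mathcal S_N$. Let $\ell(v)$ be either $e^v$ or $e^v/(1+e^v)$, and let $1<\lambda<r$. Let $\phi=\sum_j\theta_jB_j$ satisfy
$$0<\limsup_{j\to\infty}\lambda^{-j}|\theta_j|<\infty,\qquad\int B_j\,\ell(\phi)\le Cr^{-j}\quad(j\ge1).\tag{11}$$
Let $s_N=\sum_{j\ge1}\theta_{Nj}B_j\in\mathcal S_N$ satisfy
$$\int\tau\,[\ell(s_N)-\ell(\phi)]=0,\qquad\tau\in\mathcal S_N.\tag{12}$$
Set
$$J_N=\int_{t_{N+1-q}}^1(s_N-\phi)\,[\ell(s_N)-\ell(\phi)],$$
and note that the integrand is nonnegative.

Fix $d\in\{1,2\}$, a compact interval $P\subset(0,\infty)$, and a linear map $T$ from the splines restricted to $P$ into $\mathbb R^d$. Let $A_k$ be the $d\times d$ matrix with columns $TB_{dk},\dots,TB_{dk+d-1}$. Choose $L$ so that these B-splines vanish on $P$ when $|k|>L$. Set $A(z)=\sum_kA_kz^k$ and
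$$p_{Ni}(y)=s_N(r^{-di}y),\qquad c_{Ni}=(\theta_{N,di},\dots,\theta_{N,di+d-1})^{\mathsf T},\qquad a_{Ni}=\max_{|k|\le L}|c_{N,i+k}|.$$
For large $i$ we have $Tp_{Ni}=\sum_kA_kc_{N,i+k}$. Also, $p_{Ni}$ is Lipschitz on $P$ with constant $Ca_{Ni}$, and so is $p_{Ni}'$ when $q\ge3$.

**LEMMA 3.** *Suppose that $\det A(z)$ is not identically zero. Suppose also that for every $\epsilon>0$ there are $C_\epsilon$ and $i_0$ such that*
$$|Tp_{Ni}|\le\epsilon\,a_{Ni}+C_\epsilon(1+r^{di}J_N),\qquad i_0\le i\le N/d-i_0.\tag{13}$$
*If $1<\mu<\lambda$, then $\|s_N\|_\infty\ge\mu^N$ for all sufficiently large $N$.*

**PROOF.** Suppose not, and restrict $N$ to a subsequence along which $\|s_N\|_\infty<\mu^N$.

Apply (12) to $\tau=\sum_{j=1}^N(\theta_{Nj}-\theta_j)B_j$. This function equals $s_N-\phi$ on $[t_{N+1-q},1]$. On the rest of $\mathcal I$, only its terms with $j\ge N+2-q$ contribute. By (11) and (12),
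$$J_N\le\sum_{j=N+2-q}^N|\theta_{Nj}-\theta_j|\int B_j[\ell(s_N)+\ell(\phi)]\le C(\lambda/r)^N.\tag{14}$$
Thus $J_N\to0$. Since $\ell$ is strictly increasing, $s_N\to\phi$ in measure on each knot interval in $(0,1]$. By (8), the convergence is uniform there. Hence $\theta_{Nj}\to\theta_j$ for each $j\ge1$.

Choose $\alpha<1$ with $\lambda^\alpha>\mu$. Then choose $\nu\in(1,\lambda)$ so close to $\lambda$ that
$$\nu^\alpha>\mu,\qquad(r/\nu)^\alpha<r/\lambda,$$
avoiding the finitely many values for which $\det A$ has a zero on the circle $|z|=\nu^d$. Set $n=\lfloor\alpha N/d\rfloor$. By (14),
$$r^{di}J_N\le C\nu^{di},\qquad 0\le i\le n.\tag{15}$$

Near the circle $|z|=\nu^d$ there is a Laurent expansion $A(z)^{-1}=\sum_kD_kz^k$, with $\sum_k\|D_k\|\nu^{dk}<\infty$. For a finitely supported sequence $(c_i)$ in $\mathbb R^d$, set $H_i=\sum_kA_kc_{i+k}$. Then $c_i=\sum_kD_kH_{i+k}$, and so
$$\sup_i\nu^{-di}|c_i|\le C_0\sup_i\nu^{-di}|H_i|.\tag{16}$$

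Take $\epsilon=(2C_0\nu^{dL})^{-1}$ in (13), with $i_0>L$. Apply (16) to the sequence that equals $c_{Ni}$ for $i_0\le i\le n$ and is zero otherwise. Denote the left side of (16) by $X_N$. There are three ranges of $i$.

- For $i_0+L\le i\le n-L$ we have $H_i=Tp_{Ni}$. By (13) and (15), $\nu^{-di}|H_i|\le\epsilon\nu^{dL}X_N+C$.
- For $i<i_0+L$, the $H_i$ vanish if $i<i_0-L$. The others involve a fixed finite set of coefficients, which converge as $N\to\infty$.
- For $i>n-L$ we have $\nu^{-di}|H_i|\le C\nu^{-\alpha N}\mu^N\le C$.

Consequently $X_N\le X_N/2+C$, so $X_N$ is bounded. Letting $N\to\infty$, we get $|\theta_j|\le C\nu^j$ for all large $j$. Since $\nu<\lambda$, this contradicts (11). ∎

## 4. LOGSPLINE MODELS

In this section we prove Theorem 1 and the Corollary. For Theorem 1, let $q\ge3$.

We begin by choosing $\sigma$. The ratio $\rho_z=U_z/(U_z+V_z)$ is continuous, periodic and nonconstant. The functions
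$$(\max\rho_z)(U_z+V_z)-U_z\qquad\text{and}\qquad U_z-(\min\rho_z)(U_z+V_z)$$
are nonnegative, nonzero members of $\mathcal E_z$. By Lemma 1, $\rho_z$ therefore attains each of its extremes just once in $[1,r^2)$. Let $\xi_+$ and $\xi_-$ be these two points for $\rho_*=\rho_{r^2}$.

By Lemma 2, there is a $\lambda\in(r^\gamma,r)$ such that $w(\xi_+,\lambda^2)$ and $w(\xi_-,\lambda^2)$ are both nonzero. With $z=\lambda^2$, set
$$\sigma=(\max\rho_z)(U_z+V_z)-U_z,$$
and let $\xi$ be the zero of $\sigma$ in $[1,r^2)$. Since $\sigma(\xi)=\sigma'(\xi)=0$, we have $w(\xi,\lambda^2)=0$. Hence $\xi\ne\xi_\pm$; that is,
$$\min\rho_*<\rho_*(\xi)<\max\rho_*.\tag{17}$$

Set $u=u_0+\frac12(\log\lambda)\sum_jjB_j$, where $u_0$ is a constant. Then $u(r^{-2}y)=u(y)+\log\lambda$. Set $\phi=u-\sigma$ and $g=e^\phi$, so that
$$g_i(y):=g(r^{-2i}y)=\lambda^i\exp\big(u(y)-\lambda^{2i}\sigma(y)\big).\tag{18}$$
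Let $P=[\xi/r,r\xi]$. By Lemma 1 and the substitution $y=\xi+\lambda^{-i}x$, the measures $g_i(y)\,dy$ converge weakly on $P$ to a point mass $m>0$ at $\xi$. In particular, $g$ is integrable on $\mathcal I$ and (11) holds. Choose $u_0$ so that $g$ is a density.

We next find a density $f\sim g$ that is bounded away from zero and infinity. Let $f_0$ range over the convex set of positive continuous periodic functions. The ratio
$$\int_PU_*f_0\Big/\int_P(U_*+V_*)f_0$$
then takes every value strictly between the extremes of $\rho_*$. By (17), we can choose and scale $f_0$ so that
$$\int_PU_*f_0=mU_*(\xi),\qquad\int_PV_*f_0=mV_*(\xi).$$
By (10), $r^j\int B_j(g-f_0)\to0$.

Set $f_1=f_0+R(g-f_0)$. Then $f_1\sim g$. By (9), $f_1$ is bounded, and it is bounded below by a positive constant on some interval $(0,y_0]$. On $[y_0,1]$, the function $g$ has a positive minimum. So, for a small $\epsilon>0$, there is a $c_0>0$ such that
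$$f_2:=(1-\epsilon)g+\epsilon f_1\ge2c_0\quad\text{on }(0,1].$$
Also $f_2\sim g$ and $\int_{t_j}^{t_{j-1}}f_2\le Cr^{-j}$.

It remains to flatten the peaks of $f_2$. Divide each knot interval in $(0,1]$ into $k$ equal parts, and let $\chi_a$ be the hat functions of the resulting partition. Define the averaging operator
$$\Pi h=\sum_a\chi_a\int\chi_ah\Big/\int\chi_a .$$
Then $f_3=\Pi f_2$ is continuous on $(0,1]$, and $2c_0\le f_3\le Ck$. Since $B_j$ has Lipschitz constant $Cr^j$, the function $\Pi B_j-B_j$ is bounded by $C/k$. It vanishes outside $[t_{j+1},t_{j-q-1}]$. Therefore
$$\Big|\int B_j(f_3-f_2)\Big|=\Big|\int(\Pi B_j-B_j)f_2\Big|\le Cr^{-j}/k,$$
with $C$ independent of $k$.

By (9), we can fix $k$ so large that $|R(f_2-f_3)|\le c_0$. Set
$$f=f_3+R(f_2-f_3).$$
This function is bounded, at least $c_0$, and continuous on $(0,1]$. Since $f\sim g$, it is a density, and $s_N=\log Q_Nf$ satisfies (12) with $\ell(v)=e^v$.

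We now apply Lemma 3 with $d=2$ and $Tp=(p(\xi),p'(\xi))^{\mathsf T}$. Here $\det A(z)=w(\xi,z)$, which is not identically zero by Lemma 2. To verify (13), let $\epsilon$ be small, let $i_0$ be large and let $i_0\le i\le N/2-i_0$. Write $p=p_{Ni}$ and $a=a_{Ni}$. In this verification, $C$ does not depend on $\epsilon$.

Sum (12) over the B-splines that do not vanish on $r^{-2i}P$. By (11), this gives $\int_Pe^p\le C$. On a subinterval of $P$ of length $\epsilon^2$, the function $p$ is within $C\epsilon^2a$ of its maximum. Hence
$$\max_Pp\le C\epsilon^2a+C_\epsilon.\tag{19}$$

On $E=[\xi-\lambda^{-i},\xi+\lambda^{-i}]$, (18) gives $g_i\ge c\lambda^i\ge1$. If $p\le-D\le-1$ throughout $E$, then
$$r^{2i}J_N\ge\int_E(\log g_i-p)(g_i-e^p)\ge\frac D2\int_Eg_i\ge cD.$$
So $p\ge-C(1+r^{2i}J_N)$ at some point of $E$. We may assume that $\lambda^{-i_0}\le\epsilon^2$, and then
$$p(\xi)\ge-C\epsilon^2a-C(1+r^{2i}J_N).\tag{20}$$

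Taylor's formula at $\xi\pm\epsilon$ gives
$$\epsilon|p'(\xi)|\le\max_Pp-p(\xi)+C\epsilon^2a.$$
Together with (19) and (20), this shows that $|Tp|\le C\epsilon a+C_\epsilon(1+r^{2i}J_N)$. Since $\epsilon$ is arbitrary, (13) holds.

Fix $\mu\in(r^\gamma,\lambda)$. By Lemma 3,
$$\|\log Q_Nf\|_\infty\ge\mu^N\tag{21}$$
for all large $N$. This implies the first inequality of Theorem 1.

For the second inequality, let $f\in\mathcal D_\kappa$ and set $\Lambda=\|Q_Nf\|_\infty\ge1$. Let $B$ be a member of the usual B-spline basis of $\mathcal S_N$ on $\mathcal I$, and set $b=\int B$. By (1), $\int Be^{s_N}\ge b/\kappa$. The set where $e^{s_N}<1/(2\kappa)$ accounts for at most half of this lower bound. Hence $|s_N|\le\log(2\kappa\Lambda)$ on a subset of the support of $B$ of measure at least $b/(2\kappa\Lambda)$.

By (8), it follows that $|s_N|\le C\Lambda^{q-1}\log(2\kappa\Lambda)$ on an entire knot interval in that support. The same bound, with a larger $C$, holds for the coefficient of $B$. Indeed, the B-splines are linearly independent on each knot interval, and only finitely many local knot configurations occur up to dilation. Since $B$ is arbitrary,
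$$\|s_N\|_\infty\le C\Lambda^{q-1}\log(2\kappa\Lambda).$$
The second inequality now follows from (21). This completes the proof of Theorem 1.

The discontinuity at the origin is needed only to make one density serve for all $N$. For fixed $N$, the spline $\log Q_Nf$ depends continuously on the moments of $f$. We can therefore make $f$ constant on a sufficiently short interval $[0,\epsilon_N]$ and renormalize. This gives densities that are continuous on all of $\mathcal I$, lie in a single class $\mathcal D_{2\kappa}$, and satisfy the same two inequalities for large $N$.

We turn to part (i) of the Corollary. By (1), $s=\log Q_{\mathcal S}f$ minimizes $\int f\,F(t-\log f)$ over $t\in\mathcal S$, where $F(v)=e^v-1-v\ge c\Psi(v)$. In the notation of Section 1, set
$$\bar s=\sum_kB_k\,b_k^{-1}\int B_k\log f.$$
This averaging operation is a contraction on both $L_1$ and $L_\infty$, and it converges for continuous functions as the knot spacing tends to zero. Thus $|\bar s|\le\log\kappa$ and $\bar s\to\log f$ in $L_1$. Hence $\int f\,F(\bar s-\log f)\to0$. It follows that $\int\Psi(s-\log f)\to0$, which implies (i).

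For part (ii), take $f$ from Theorem 1 with $\gamma>1/p$. Every knot interval of $\mathcal S_N$ has length at least $cr^{-N}$, so
$$\|\log Q_Nf\|_p\ge cr^{-N/p}\|\log Q_Nf\|_\infty\to\infty .$$
Choose $N_m$ with $2^{-m/p}\|\log Q_{N_m}f\|_p\ge m$. Define a density $\tilde f$ by $\tilde f(y)=f(2^my-1)$ on $(2^{-m},2^{-m+1}]$, for $m\ge1$.

Construct the $m$th space from its predecessor as follows. Add a knot of multiplicity $q$ at $2^{-m}$. Add the images of the interior knots of $\mathcal S_{N_m}$ under $y\mapsto2^{-m}(1+y)$. Finally, add enough knots in $(2^{-m+1},1)$ to make all spacings at most $2^{-m}$.

The equations (1) decouple at knots of multiplicity $q$. So the fit to $\tilde f$ on $(2^{-m},2^{-m+1})$ is $Q_{N_m}f(2^my-1)$, and its logarithm has $L_p$ norm at least $m$. This proves (ii).

## 5. LOGSPLINE RESPONSE MODELS

In this section we prove Theorem 3. Let $q\ge2$ and $\ell(v)=e^v/(1+e^v)$. For the given $\mathcal S$, the conditional densities in the model equal $2\ell(h(x))$ for $y<1/2$ and $2\ell(-h(x))$ for $y\ge1/2$, where $h\in\mathcal S_N$. The logarithm of such a density has norm at least $\|h\|_\infty-\log2$.

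The expected log-likelihood depends on $f$ only through $\pi(x)=\int_0^{1/2}f(y\mid x)\,dy$. Up to an additive constant, it equals
$$\sum_i\big[\pi(x_i)h(x_i)-\log(1+e^{h(x_i)})\big].\tag{22}$$

Let $\zeta_*$ be a zero of $\Phi_r$. As a function of $\lambda$, $\Phi_\lambda(\zeta_*)$ is a nonzero Laurent polynomial. Choose $\lambda\in(r^\gamma,r)$ at which it does not vanish. Set $\phi=\Phi_\lambda$ and $g=\ell(\phi)$, so that (11) holds. Let $\zeta$ be a zero of $\phi$. By Lemma 1, $\Phi_r(\zeta)\ne0$.

Set $P=[\zeta/r,r\zeta]$ and $E=\{x\in P:\phi(x)>0\}$. Then $g(r^{-2i}x)=\ell(\lambda^{2i}\phi(x))$ converges boundedly, almost everywhere on $P$, to the indicator of $E$. We claim that there is a continuous periodic function $\pi_0$, with values in $(0,1)$, such that
$$\int_PU_*\pi_0=\int_EU_*,\qquad\int_PV_*\pi_0=\int_EV_*.\tag{23}$$

Suppose not. The attainable pairs of left sides form a convex subset of the plane. By separation, there is a nonzero $\varphi\in\mathcal E_{r^2}$ with $\int_P\varphi\,\pi_0\le\int_E\varphi$ for all admissible $\pi_0$. Taking the supremum over $\pi_0$, we find that $\varphi\ge0$ on $E$ and $\varphi\le0$ on the rest of $P$. By periodicity of the signs and Lemma 1, $\varphi(\zeta)=\varphi(\zeta/r)=0$.

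Write $\varphi=a\Phi^++b\Phi_r$, where $\Phi^+=\sum_jr^jB_j>0$. Since $\Phi^+(x/r)=r\Phi^+(x)$ and $\Phi_r(x/r)=-r\Phi_r(x)$, we get
$$a\Phi^+(\zeta)\pm b\Phi_r(\zeta)=0$$
for both signs. Hence $a=b=0$, a contradiction. This proves the claim.

By (9), (10) and (23), the function $\pi_1=\pi_0+R(g-\pi_0)$ is bounded, and it stays away from 0 and 1 inside $(0,1)$ on some interval $(0,x_0]$. On $[x_0,1]$, the function $g$ stays away from 0 and 1. Thus, for a small $\epsilon>0$,
$$\pi=(1-\epsilon)g+\epsilon\pi_1$$
is continuous on $(0,1]$, takes its values in a compact subset of $(0,1)$, and satisfies $\pi\sim g$. Set $\pi(0)=1/2$.

Choose a continuous function $\chi$ on $\mathcal I$ with $\chi(1-y)=-\chi(y)$, $\int_0^{1/2}\chi=1/2$ and $\|\chi\|_\infty\|2\pi-1\|_\infty<1$. Then
$$f(y\mid x)=1+(2\pi(x)-1)\chi(y)$$
is a conditional density with the required bounds and continuity, and it corresponds to $\pi$.

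Let $s_N$ maximize the strictly concave functional $\int[\pi h-\log(1+e^h)]$ over $h\in\mathcal S_N$. The maximum is attained because $\pi$ is bounded away from 0 and 1. Since $\pi\sim g$, the spline $s_N$ satisfies (12).

We apply Lemma 3 with $d=1$ and $Tp=p(\zeta)$. Here $A(z)=\sum_kB_k(\zeta)z^k$, which is not identically zero. To verify (13), let $\epsilon$ be small and $i_0$ large, and write $p=p_{Ni}$ for $i_0\le i\le N-i_0$.

The function $\phi(r^{-i}x)=(-\lambda)^i\phi(x)$ is at least 1 on one of the intervals $[\zeta-2\epsilon,\zeta-\epsilon]$ and $[\zeta+\epsilon,\zeta+2\epsilon]$, and at most $-1$ on the other. If $p\le-D\le0$ throughout the interval where it is at least 1, then
$$r^iJ_N\ge\epsilon D\,(\ell(1)-1/2).$$
So $p\ge-C_\epsilon(1+r^iJ_N)$ at some point within $2\epsilon$ of $\zeta$. By the same argument on the other interval, $p\le C_\epsilon(1+r^iJ_N)$ at some point within $2\epsilon$ of $\zeta$. The Lipschitz bound on $p$ now gives
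$$|p(\zeta)|\le C\epsilon\,a_{Ni}+C_\epsilon(1+r^iJ_N),$$
and (13) follows. By Lemma 3, $\|s_N\|_\infty\ge\mu^N$ for all large $N$, where $\mu\in(r^\gamma,\lambda)$ is fixed.

Finally, fix such an $N$, set $x_i=i/n$ and let $n\to\infty$. Convergence of Riemann sums on the finite-dimensional space $\mathcal S_N$ shows that (4) eventually holds with $M_3=2$. It also shows that (22), divided by $n$, converges pointwise to the functional maximized by $s_N$. By concavity, the maximizer of (22) converges to $s_N$. Hence
$$\|\log Q_{\mathcal T}f\|_\infty\ge\mu^N-1,\qquad n\ge n_0(N).$$
The right side exceeds $\Delta_N^\gamma$ for large $N$. This completes the proof of Theorem 3.

## REFERENCES

Borwein, P. and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, Springer-Verlag, New York.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024), Uniform estimation and inference for nonparametric partitioning-based M-estimators, arXiv:2409.05715.

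Crouzeix, M. and Thomée, V. (1987), The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces, *Mathematics of Computation*, **48**, 521–532.

de Boor, C. (1976a), A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio, *Mathematics of Computation*, **30**, 765–771.

de Boor, C. (1976b), On local linear functionals which vanish at all B-splines but one, in *Theory of Approximation with Applications*, 120–145, Academic Press, New York.

Höllig, K. (1981), $L_\infty$-boundedness of $L_2$-projections on splines for a geometric mesh, *Journal of Approximation Theory*, **33**, 318–333.

Huang, J. Z. (2003), Local asymptotics for polynomial spline regression, *Annals of Statistics*, **31**, 1600–1635.

Keryan, K. and Passenbrunner, M. (2020), Orthoprojectors on perturbations of splines spaces, arXiv:2004.14365.

Micchelli, C. A. and Pinkus, A. (1977), Moment theory for weak Chebyshev systems with applications to monosplines, quadrature formulae and best one-sided $L^1$-approximation by spline functions with fixed knots, *SIAM Journal on Mathematical Analysis*, **8**, 206–230.

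Schoenberg, I. J. (1973), *Cardinal Spline Interpolation*, SIAM, Philadelphia.

Shadrin, A. (2001), The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, *Acta Mathematica*, **187**, 59–137.

Stone, C. J. (1988), Uniform error bounds involving logspline models, Technical Report No. 130 (revised), Department of Statistics, University of California, Berkeley.

Stone, C. J. (1990), Large-sample inference for log-spline models, *Annals of Statistics*, **18**, 717–741.
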